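# Superexponential Lower Bounds for the Subdifferential of the Regularized Marginal-to-Transport-Plan Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hillbrecht described the Bouligand subdifferential of the quadratically regularized marginal-to-transport-plan mapping by listing its elements. He left open whether the union of these subdifferentials over a ball, on which his trust region model is built, has a manageable representation. For $n$ sources and $n$ targets, the list has at most $(en/2)^{2n}$ entries. We show that, in the worst case, this is optimal up to the constant in the exponent, in two respects.

First, for every large $n$ there is a cost matrix with entries $0,1,2$ such that, for all positive regularization parameters and suitable positive marginals, every linear extended formulation of Clarke's generalized Jacobian has at least $n^{n/4}$ inequalities. This bound is unconditional. It also holds for balls of any radius, and for the generalized Jacobian with the target marginal held fixed. Second, under the exponential time hypothesis, the model function with positive radius cannot be evaluated in time $n^{o(n)}$ times a polynomial in the input length. The same holds for testing whether its stationarity measure vanishes. We also show that the projected subgradients used in the method can signal stationarity at a nonstationary point, whereas two particular choices of them are always valid.

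## 1 Introduction

Let $c\in\mathbb R^{n\times n}$ be a cost matrix and let $\gamma,\varepsilon>0$. Regularizing the Hitchcock problem of optimal transport quadratically, as in [12], and then regularizing its dual in the same way leads to the system

$$
\begin{aligned}
(\alpha_1\oplus\alpha_2-c)_+\mathbb 1+\gamma\varepsilon\,\alpha_1&=\gamma\mu_1,\\
(\alpha_1\oplus\alpha_2-c)_+^\top\mathbb 1+\gamma\varepsilon\,\alpha_2&=\gamma\mu_2.
\end{aligned}\tag{D}
$$

Here $(\alpha_1\oplus\alpha_2)_{ij}=\alpha_{1,i}+\alpha_{2,j}$, and $\mathbb 1$ is the vector of ones. For every $\mu=(\mu_1,\mu_2)\in\mathbb R^n\times\mathbb R^n$ there is a unique solution $\alpha=\mathcal F(\mu)$. The *regularized marginal-to-transport-plan mapping* is

$$\mathcal S(\mu):=\tfrac1\gamma(\alpha_1\oplus\alpha_2-c)_+ .$$

Hillbrecht [8] uses it to replace the bilevel Hitchcock problem by

$$
\min_{\mu_1\in\mathfrak S}\ f(\mu_1):=\mathcal J(\mathcal S(\mu_1,\mu_2),\mu_1),
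\qquad
\mathfrak S:=\{\nu\ge0:\mathbb 1^\top\nu=\mathbb 1^\top\mu_2\},
\tag{RBH}
$$

where $\mu_2$ is fixed and $\mathcal J$ is continuously differentiable.

He determines the Bouligand subdifferential $\partial_B\mathcal S$ and treats (RBH) with a variant of the nonsmooth trust region method of Christof, De los Reyes, and Meyer [3]. The method rests on the *collective Bouligand subdifferential*

$$\mathcal G(\mu,\Delta):=\bigcup_{\|\xi-\mu\|\le\Delta}\partial_B\mathcal S(\xi).$$

Let $W:=\nabla_\pi\mathcal J$ and $g:=\nabla_{\mu_1}\mathcal J$, both evaluated at $(\mathcal S(\mu),\mu_1)$, and let $R>0$. The model function and its stationarity measure at $(\mu,\Delta)$ are

$$
\phi(d):=\max_{G\in\mathcal G(\mu,\Delta)}\langle W,G(d,0)\rangle_F+\langle g,d\rangle,
\qquad
\psi:=-\min_{d\in\mathfrak S-\mu_1,\ \|d\|\le R}\phi(d).
$$

In [8, Section 4.1], both are only approximated, and the existence of a manageable representation of $\mathcal G$ is left open.

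One can always list $\mathcal G$, at a cost of $n^{O(n)}$. We show that this order cannot be improved in the worst case. Our main result, Theorem 3.4, says that a linear description of the convex hull of $\mathcal G(\mu,\Delta)$ may need $n^{n/4}$ inequalities, however many auxiliary variables it uses. This includes $\Delta=0$, where the convex hull is Clarke's generalized Jacobian. Theorem 4.3 concerns arbitrary algorithms. For $\Delta>0$, and under the exponential time hypothesis (ETH), neither evaluating $\phi$ nor deciding whether $\psi=0$ is possible in time $n^{o(n)}$ times a polynomial in the input length.

Generalized derivatives are known to be difficult in other settings. Bolte, Boustany, Pauwels, and Pesquet-Popescu [1] show that finding two Clarke subgradients of a ReLU network is NP-hard. Tian and So [15] prove hardness of stationarity tests for piecewise affine functions, and Ye [17] adds ETH lower bounds in terms of the dimension. Dussault, Gilbert, and Plaquevent-Jourdain [4] relate the Bouligand subdifferential of a componentwise minimum of affine mappings to hyperplane arrangements. These results do not cover $\mathcal S$, whose slopes cannot be chosen: once $n$ and $\gamma\varepsilon$ are fixed, each subgradient is determined by an unweighted bipartite graph. We know of no earlier lower bound for this mapping.

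The tools for bounding the size of linear descriptions are due to Yannakakis [16], Fiorini et al. [5], and Kaibel and Weltge [9]. Storing about $\log n$ bits in each of $n$ objects is an idea from conditional running time bounds [11, 14], and our own running time bound is a reduction from Socała's theorem on channel assignment [14]. The main new step is the construction of a face of the generalized Jacobian on which all pairwise products of $\Omega(n\log n)$ bits are exactly linear functions.

Section 2 interprets the subgradients as electrical networks and gives the upper bound. Section 3 treats linear descriptions, and Section 4 treats the trust region model. Section 5 answers a second question, raised in [8, Section 3.2], on the validity of projected subgradients.

All our lower bounds are worst-case statements over cost matrices. We make no claim about the particular cost $|i-j|^2$ used in the experiments of [8].

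## 2 Subgradients as Electrical Networks

We regard the rows $\Omega_1$ and the columns $\Omega_2$ as disjoint sets of $n$ nodes each, and $\Omega:=\Omega_1\times\Omega_2$ as the set of possible edges. We write $\delta:=\gamma\varepsilon$. The mapping $\mathcal F^{-1}$ is the gradient of

$$\alpha\mapsto\tfrac1{2\gamma}\|(\alpha_1\oplus\alpha_2-c)_+\|_F^2+\tfrac\varepsilon2\|\alpha\|^2 .$$

Hence $\mathcal F$ and $\mathcal F^{-1}$ are Lipschitz continuous with constants $1/\varepsilon$ and $2n/\gamma+\varepsilon$, respectively.

For $\alpha=\mathcal F(\mu)$, let $\Omega_+$ and $\Omega_0$ be the sets of edges on which $\alpha_1\oplus\alpha_2-c$ is positive and zero, respectively. A set $A\subset\Omega_0$ has an *outer structure* if some matrix $v_1\oplus v_2$ is positive on $A$ and negative on $\Omega_0\setminus A$. For $E\subset\Omega$, let $\chi(E)$ be its $0/1$ matrix and let $\mathcal M(E)$ be entrywise multiplication by $\chi(E)$. Put

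$$
\mathcal N(E):=\begin{pmatrix}\operatorname{diag}(\chi(E)\mathbb 1)&\chi(E)\\ \chi(E)^\top&\operatorname{diag}(\chi(E)^\top\mathbb 1)\end{pmatrix},
\qquad
G_E:=\mathcal M(E)\circ\oplus\circ(\mathcal N(E)+\delta I)^{-1}.
$$

**Theorem 2.1** ([8, Section 3.1]). *For every $\mu$,*

$$\partial_B\mathcal S(\mu)=\{G_{\Omega_+\cup A}: A\subset\Omega_0\text{ has an outer structure}\}.$$

Let $C_E$ be the open, possibly empty, cell of all $\alpha$ for which $\alpha_1\oplus\alpha_2-c$ is positive on $E$ and negative off $E$. On $\overline{C_E}$, the mapping $\mathcal F^{-1}$ is affine with linear part $\gamma^{-1}(\mathcal N(E)+\delta I)$. On the image of $\overline{C_E}$, the mapping $\mathcal S$ is affine with linear part $G_E$. The sets $E=\Omega_+\cup A$ in Theorem 2.1 are exactly those with $\mathcal F(\mu)\in\overline{C_E}$. Thus $\mathcal G(\mu,\Delta)=\{G_E:E\in\mathcal E(\mu,\Delta)\}$, where

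$$
\mathcal E(\mu,\Delta):=\{E:\ \mathcal F(\xi)\in\overline{C_E}\text{ for some }\xi\text{ with }\|\xi-\mu\|\le\Delta\}.
$$

The *extension complexity* $\operatorname{xc}(P)$ of a polytope $P$ is the least number of facets of a polyhedron that has $P$ as an affine image. It does not increase when one passes to a face or to an affine image.

**Proposition 2.2.** *Let $n\ge2$ and $\Delta\ge0$. Then*

$$\operatorname{xc}(\operatorname{co}\mathcal G(\mu,\Delta))\le|\mathcal G(\mu,\Delta)|\le(en/2)^{2n}.$$

*For rational data with $\mu_1\in\mathfrak S$, one can list $\mathcal G(\mu,\Delta)$, evaluate $\phi$, and decide whether $\psi=0$ in time $n^{O(n)}$ times a polynomial in the input length.*

*Proof.* An arrangement of $n^2$ hyperplanes in $\mathbb R^{2n}$ has at most $\sum_{k\le 2n}\binom{n^2}{k}\le(en/2)^{2n}$ cells. The convex hull of $k$ points is an affine image of a simplex with at most $k$ facets. This proves the inequalities.

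The cells can be listed by inserting the hyperplanes one at a time and solving linear programs. For each cell, membership in $\mathcal E(\mu,\Delta)$ is decided by a convex quadratic program. Finally, $\phi$ is positively homogeneous, so $\psi=0$ holds if and only if $\phi\ge0$ on $\mathfrak S-\mu_1$. This is decided by a linear program with $n^{O(n)}$ constraints. ∎

Let $1_u\in\mathbb R^{2n}$ be the unit vector of the node $u$. For $e=(i,j)$, put $b_e:=1_i-1_j$. With $\Sigma(h_1,h_2):=(h_1,-h_2)$, we have

$$\mathcal N(E)+\delta I=\Sigma L_E\Sigma,\qquad L_E:=\delta I+\sum_{e\in E}b_eb_e^\top .$$

We call $y:=L_E^{-1}v$ the *potential* generated by the *source* $v\in\mathbb R^{2n}$. It solves the node equations

$$\delta y_u+\sum_{w\text{ adjacent to }u\text{ in }E}(y_u-y_w)=v_u,\tag{2.1}$$

and $G_E$ returns the currents:

$$(G_E\Sigma v)_{ij}=\chi(E)_{ij}\,(y_i-y_j).\tag{2.2}$$

**Definition 2.3.** An *observable* is a function $E\mapsto\Lambda(G_E)$, where $\Lambda$ is real-valued and affine.

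If an observable is nonnegative on a family of edge sets, then the members on which it vanishes span a face of the convex hull of the corresponding $G_E$. This operation may be repeated, since a face of a face is a face.

**Lemma 2.4.**

1. *For a fixed source, every entry of the potential is an observable.*
2. *For every edge $e$, each of the conditions $e\in E$ and $e\notin E$ describes the zero set of a nonnegative observable.*
3. *If $v\neq0$ and $\sum_uv_u\ge0$, then the potential attains its maximum only at nodes $u$ with $v_u>0$.*

*Proof.* By (2.1) and (2.2), $\delta y=v-\sum_{e\in\Omega}(G_E\Sigma v)_e\,b_e$, which proves the first claim.

Consequently, $b_e^\top L_E^{-1}b_e>0$ is an observable. So are $(G_E\Sigma b_e)_e=\chi(E)_e\,b_e^\top L_E^{-1}b_e$ and the difference of the two. This proves the second claim.

In the third claim, $y\ne0$ and $\delta\sum_u y_u=\sum_u v_u\ge0$. Hence $\max y>0$, and the left-hand side of (2.1) is positive at every maximizer. ∎

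**Remark 2.5.**

- All our examples use the point
$$\alpha^\circ:=(\tfrac12\mathbb 1,\tfrac12\mathbb 1),\qquad\mu^\circ:=\mathcal F^{-1}(\alpha^\circ).$$
By (D), the marginals $\mu_1^\circ$ and $\mu_2^\circ$ are positive and have equal mass. At this point, $\Omega_+=\{c<1\}$ and $\Omega_0=\{c=1\}$.
- Multiplying $c$, $\mu$, and $\Delta$ by the same positive number leaves $\mathcal G$ unchanged. In particular, every example can be normalized to unit mass.

## 3 Linear Descriptions of the Subdifferential

The matrix $G_E$ depends on $E$ through an inverse. We control this dependence by passing to a face on which all networks are isomorphic.

### 3.1 A Face of Isomorphic Networks

Fix integers $q\ge2$ and $N\ge1$, put $K:=q(q+3)$, and assume that

$$qN+q+2K<n.\tag{3.1}$$

The columns $1,\dots,K$ form the *ruler*. It is divided into $q$ consecutive blocks. The columns of block $a\in[q]:=\{1,\dots,q\}$ are named, in this order,

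$$o_a,\ \ j_{a,1},\dots,j_{a,q},\ \ j_a',\ \ o_a' .$$

Among the rows, we choose a set $X$ of $qN$ *variables*, $q$ *probes* $u_1,\dots,u_q$, and two *leaves* $\ell_j,\ell_j'$ for each ruler column $j$. The cost is

- $0$ on the edges $(\ell_j',j)$, $(u_b,j_{a,b})$, and $(u_a,j_a')$, for all $j\le K$ and $a,b\in[q]$;
- $1$ on all edges between $X$ and the ruler, on the edges $(\ell_j,j)$ for $j\le K$, and on the edges $(\ell_j,j+1)$ for $j<K$;
- $2$ elsewhere.

The remaining rows and columns are called *idle*. By (3.1), there is an idle row.

A map $x\colon X\to[q]$ assigns a *level* to each variable. It is *balanced* if each level is taken exactly $N$ times. Define

$$E(x):=\Omega_+\cup\{(\ell_j,j):j\le K\}\cup\{(i,j):i\in X,\ j\le(q+3)x_i\}.$$

Thus the variable $i$ is joined to the first $x_i$ blocks.

**Lemma 3.1.** *For every $\Delta\ge0$, the polytope $P:=\operatorname{co}\{G_{E(x)}:x\text{ balanced}\}$ is a face of $\operatorname{co}\mathcal G(\mu^\circ,\Delta)$.*

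*Proof.* Put $z_j=j$ on the ruler, $z_{\ell_j}=j+\frac12$, and $z_i=(q+3)x_i+\frac12$ for $i\in X$. On an edge $(i,j)$ of cost $1$, the difference $z_i-z_j$ is positive if the edge belongs to $E(x)$ and negative otherwise. Hence $E(x)\setminus\Omega_+$ has an outer structure, and $E(x)\in\mathcal E(\mu^\circ,\Delta)$. We remove all other edge sets in three steps, each of which passes to a face.

*Step 1: ordering the ruler.* By Lemma 2.4, we may restrict to those $E$ that agree with the sets $E(x)$ on all edges except those between $X$ and the ruler. For such an $E$, choose $\alpha\in C_E$ and put $z:=\Sigma(\alpha-\alpha^\circ)$. Since $(\ell_j,j)\in E$ and $(\ell_j,j+1)\notin E$, we have $z_j<z_{\ell_j}<z_{j+1}$. The sets

$$X_j:=\{i\in X:(i,j)\in E\}=\{i\in X:z_i>z_j\}$$

are therefore nested: $X_1\supset\dots\supset X_K$.

If a source $v$ vanishes on the leaves, then $y_{\ell_j}=y_{\ell_j'}=y_j/(1+\delta)$. The node equation of a ruler column becomes

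$$\delta' y_j+\sum_{i\in U_j}(y_j-y_i)=v_j,\qquad\delta':=\delta+\frac{2\delta}{1+\delta},\tag{3.2}$$

where $U_j$ consists of $X_j$ and the probe adjacent to $j$, if there is one.

*Step 2: making $X_j$ constant on each block.* Let $j=o_a$, $j'=o_a'$, and $v=1_j+1_{j'}$. Subtracting the equations (3.2) for these two columns gives

$$(|X_{j'}|+\delta')(y_{j'}-y_j)=\sum_{i\in X_j\setminus X_{j'}}(y_j-y_i).$$

If $X_j=X_{j'}$, then $y_{j'}=y_j$. Otherwise $y_{j'}>y_j$. Indeed, if $y_j\ge y_{j'}$, then Lemma 2.4 yields $y_j>y_i$ for every row $i$, so the right-hand side would be positive while the left-hand side is not.

The observable $y_{j'}-y_j$ is thus nonnegative and vanishes exactly if $X_j=X_{j'}$. We restrict to the common zeros of these $q$ observables. By nestedness, $X_j$ is now constant on each block $a$. Let $d_a$ be its cardinality.

*Step 3: fixing the degrees.* Let $v=1_j-1_{j'}$ for two ruler columns with $U_j=U_{j'}$. Then (3.2) gives $y_j-y_{j'}=2/(|U_j|+\delta')$. We apply this to the pairs $(o_a,o_a')$ and $(j_{a,a},j_a')$. On the remaining family, $1/(d_a+\delta')$ and $1/(d_a+1+\delta')$ therefore coincide with observables. By partial fractions, so does

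$$\frac{\bigl(d_a-(q-a+1)N\bigr)^2}{(d_a+\delta')(d_a+1+\delta')}\ \ge\ 0 .$$

These expressions vanish for all $a$ if and only if $E=E(x)$ with $x$ balanced. ∎

The probes allow us to read products of levels from the currents.

**Lemma 3.2.** *Let $i,k\in X$, not necessarily distinct, and let $f_1,f_2\colon[q]\to\mathbb R$. There is a linear function $\Lambda$ such that*

$$\Lambda(G_{E(x)})=f_1(x_i)\,f_2(x_k)\quad\text{for all balanced }x.$$

*Proof.* If $x,x'$ are balanced and $x_k=x'_{k'}$, then some permutation of $X$ sends $k$ to $k'$ and $E(x)$ to $E(x')$. Hence every ruler column $j$ has a function $\rho_j\colon[q]\to\mathbb R$ with

$$\bigl(L_{E(x)}^{-1}\bigr)_{jk}=\rho_j(x_k)\quad\text{for all }k\in X\text{ and all balanced }x.$$

If $j$ and $j'$ belong to block $a$, then (2.2) gives

$$
(G_{E(x)}1_k)_{ij'}-(G_{E(x)}1_k)_{ij}=
\begin{cases}(\rho_j-\rho_{j'})(x_k),&\text{if }x_i\ge a,\\0,&\text{otherwise.}\end{cases}
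$$

The indicator functions of the sets $\{a,\dots,q\}$ span $\mathbb R^q$. It therefore suffices to show that, for each fixed $a$, the differences $\rho_j-\rho_{j'}$ within block $a$ span $\mathbb R^q$.

Let $\lambda\in\mathbb R^q$ be orthogonal to all these differences. Fix a balanced $x$ and consider the source $v:=\sum_{k\in X}\lambda_{x_k}1_k$. Its potential satisfies $y_j=N\langle\lambda,\rho_j\rangle$ on the ruler, so it takes a constant value $t$ on block $a$. Comparing (3.2) at $o_a$ and at $j_{a,b}$ shows that $y_{u_b}=t$ for every $b$.

Since all probes have the same potential, (3.2) implies that, in each block $a'$, the columns adjacent to probes have a common potential. Write it as $t-I_{a'}$, and note that $I_a=0$. The node equation of $u_b$ reads

$$\delta t+\sum_{a'=1}^qI_{a'}+I_b=0,$$

where the last term comes from the column $j_b'$. Thus $I_b$ is independent of $b$. It follows that all $I_b$ vanish and that $t=0$.

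Now (3.2) at $j_{a',1}$ gives $\sum_{k:\,x_k\ge a'}y_k=0$ for every $a'$. So $y$ sums to zero on each level, and $v^\top L_{E(x)}^{-1}v=v^\top y=0$. This forces $v=0$ and hence $\lambda=0$. ∎

### 3.2 The Lower Bound

Call $(\sigma,\beta)\in\{0,1\}^m\times\{0,1\}^m$ *disjoint* if $\sigma^\top\beta=0$. There are $3^m$ disjoint pairs. Kaibel and Weltge show the following in the proof of [9, Theorem 1]: a set of disjoint pairs has at most $2^m$ elements if $\sigma^\top\beta'\neq1$ for any two of its elements $(\sigma,\beta)$ and $(\sigma',\beta')$. We need the usual consequence for a subset of the vectors $\beta$.

**Lemma 3.3** (cf. [9, 16]). *Let $P$ be a polytope containing points $P_\beta$, $\beta\in\mathcal B\subset\{0,1\}^m$. Suppose that for each $\sigma\in\{0,1\}^m$ there is an affine function $\Lambda_\sigma$ that is nonnegative on $P$ and satisfies $\Lambda_\sigma(P_\beta)=(1-\sigma^\top\beta)^2$ for all $\beta\in\mathcal B$. If at least half of the disjoint pairs have $\beta\in\mathcal B$, then*

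$$\operatorname{xc}(P)+1\ge\tfrac12\,(3/2)^m.$$

*Proof.* Pull $\Lambda_\sigma$ back to a polyhedron with $\operatorname{xc}(P)$ facets that is mapped onto $P$. By linear programming duality, it is there a nonnegative combination of the facet slacks and the constant $1$. Evaluating at preimages of the points $P_\beta$ writes the matrix $\bigl((1-\sigma^\top\beta)^2\bigr)_{\sigma,\beta}$ as a sum of $\operatorname{xc}(P)+1$ nonnegative matrices of rank at most one.

The support of each summand is a product set containing no pair with $\sigma^\top\beta=1$. It therefore contains at most $2^m$ disjoint pairs. Together, the supports cover at least $3^m/2$ disjoint pairs. ∎

**Theorem 3.4.** *For every sufficiently large $n$, there is $c\in\{0,1,2\}^{n\times n}$ such that, for all $\gamma,\varepsilon>0$ and all $\Delta\ge0$,*

$$\operatorname{xc}\bigl(\operatorname{co}\mathcal G(\mu^\circ,\Delta)\bigr)\ \ge\ n^{n/4}.$$

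*In particular, this bound holds for Clarke's generalized Jacobian $\partial\mathcal S(\mu^\circ)$.*

*Proof.* Let $q=2^h$ be the largest power of two not exceeding $n^{0.49}$. Put

$$N:=\lfloor0.99\,n/q\rfloor,\qquad r:=\lfloor0.98\,n/q\rfloor,\qquad m:=qrh .$$

Since $K=O(n^{0.98})$, condition (3.1) holds for large $n$. By Lemma 3.1, it suffices to bound $\operatorname{xc}(P)$.

Identify the levels with $\{0,1\}^h$. Select $qr$ variables and index them by $(w,t)\in\{0,1\}^h\times[r]$. For balanced $x$, let $\beta(x)\in\{0,1\}^m$ be the concatenation of the words

$$\beta^{w,t}=x_{(w,t)}+w\pmod 2 .\tag{3.3}$$

Every bit of $\beta(x)$ is a function of a single variable. By Lemma 3.2, for every $\sigma$ there is a linear function with

$$\Lambda_\sigma(G_{E(x)})=(1-\sigma^\top\beta(x))^2\quad\text{for all balanced }x.$$

In particular, $\Lambda_\sigma\ge0$ on $P$.

Let $\mathcal B$ be the set of all vectors $\beta(x)$. An arbitrary $\beta$ prescribes the levels of the selected variables through (3.3). It belongs to $\mathcal B$ if no level is used more than $N$ times, since the other variables can then fill up the levels.

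For a uniformly random disjoint pair $(\sigma,\beta)$, the words $\beta^{w,t}$ are independent and identically distributed. The number of selected variables on a given level is thus a sum of independent indicators. Because $w$ runs through all shifts, its mean is exactly $r$, and its variance is at most $r$. Chebyshev's inequality gives

$$\Pr[\beta\notin\mathcal B]\le\frac{qr}{(N-r)^2}=O(q^2/n)=o(1).$$

Lemma 3.3 therefore applies for large $n$. Since $m=(0.4802+o(1))\,n\log_2n$ and $0.4802\cdot\log_2(3/2)>0.28$, the claim follows. ∎

In (RBH), only $\mu_1$ varies, and its mass is prescribed. This does not improve the bound.

**Corollary 3.5.** *In the setting of Theorem 3.4, let $\widehat{\mathcal S}$ be the restriction of $\mathcal S$ to $\mu^\circ+T$, where $T:=\{(d,0):\mathbb 1^\top d=0\}$. Then $\operatorname{xc}(\partial\widehat{\mathcal S}(\mu^\circ))\ge n^{n/4}$.*

*Proof.* We first show that

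$$\partial_B\widehat{\mathcal S}(\mu^\circ)=\{G_E|_T:E\in\mathcal E(\mu^\circ,0)\}.$$

Near $\mu^\circ$, the mapping $\widehat{\mathcal S}$ is a continuous selection of finitely many affine mappings with these linear parts. Wherever it is differentiable, its derivative is one of them. This gives one inclusion.

Conversely, let $E\in\mathcal E(\mu^\circ,0)$, and choose $z$ with $\alpha^\circ+t\Sigma z\in C_E$ for small $t>0$. This property depends only on the values of $z$ at the endpoints of edges of cost $1$. We may therefore set $z=0$ on the idle columns and choose $z_{\ell_j'}$ such that $(L_Ez)_j=0$ for each ruler column $j$. We then choose $z$ on an idle row such that the entries of $L_Ez$ sum to zero. The points

$$\mathcal F^{-1}(\alpha^\circ+t\Sigma z)=\mu^\circ+\tfrac t\gamma\Sigma L_Ez$$

lie in $\mu^\circ+T$, and $\mathcal S$ has derivative $G_E$ there. This gives the other inclusion.

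It remains to recover $G_E$ affinely from $G_E|_T$. We have $G_E1_u=0$ for every idle node $u$. Since there is an idle row, $G_E|_T$ determines $G_E1_i$ linearly for every row $i$. For a ruler column $j$, the source $v=(1+\delta)1_{\ell_j'}-1_j$ generates the potential $1_{\ell_j'}$. Hence $G_E\Sigma v$ is independent of $E$, which determines $G_E1_j$. Thus $\partial\mathcal S(\mu^\circ)$ is an affine image of $\partial\widehat{\mathcal S}(\mu^\circ)$. ∎

**Remark 3.6.**

- By Proposition 2.2, the worst-case extension complexity is $n^{\Theta(n)}$. We do not determine the constant in the exponent, which lies between $1/4$ and $2$.
- Semidefinite descriptions of polynomial size do not exist either. Take $q=2$ and $N=\lfloor(n-23)/2\rfloor$. The levels of $N$ variables can then be prescribed freely. By Lemma 3.2, the correlation polytope $\operatorname{co}\{\beta\beta^\top:\beta\in\{0,1\}^N\}$ is a linear image of $P$. By [10], every semidefinite lift of that polytope uses matrices of order $2^{\Omega(N^{2/13})}$.

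## 4 The Trust Region Model

Let $p_E\in\mathbb R^n$ be the first component of $G_E^*W$. The model function depends on $\mathcal G$ only through the polytope

$$Q:=\operatorname{co}\{p_E:E\in\mathcal E(\mu,\Delta)\},$$

since $\phi(d)=\max_{p\in Q}\langle p+g,d\rangle$. A projection can be much simpler than the original polytope, so a separate argument is needed.

Throughout this section, $\gamma,\varepsilon,\Delta>0$ are fixed rational numbers. By Remark 2.5, we may assume that $\Delta\le\varepsilon/2$. Vectors supported on the rows are identified with elements of $\mathbb R^n$.

### 4.1 Encoding Linear Orders

Let $m\ge2$ and $s\ge1$ be integers, and let $w_{ik}\ge0$ be integers for distinct $i,k\in[m]$. We call a linear order $\prec$ on $[m]$ *admissible* if there is $x\in(0,s)^m$ with

$$x_i-x_k>w_{ik}\quad\text{whenever }k\prec i.\tag{4.1}$$

Equivalently, there is $x\in\{0,\dots,s-1\}^m$ with

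$$x_i-x_k\ge w_{ik}\quad\text{whenever }k\prec i.\tag{4.2}$$

To pass from (4.1) to (4.2), round down. For the converse, add $t/(m+1)$ to the coordinate of the $t$-th element of the order.

Put $M:=m+1$ and $n:=9M+1$. We use *main rows* $0,\dots,m$, *main columns* $\bar0,\dots,\bar m$, $8M$ auxiliary rows, $8M$ auxiliary columns, one idle row $*$, and one idle column. Let $E_0$ consist of all edges that join a main node to an auxiliary node.

Each main edge $(i,\bar k)$ receives a threshold. We set $\theta_{00}:=-s$ and $\theta_{ik}:=w_{ik}$ for distinct $i,k\ge1$. The other main edges, namely

$$(i,\bar i),\quad(i,\bar0),\quad(0,\bar i)\qquad(i\ge1),$$

have threshold $0$ and are called *forbidden*. The cost is $0$ on $E_0$, it is $1+\tau\theta_{ik}$ on $(i,\bar k)$, and it is $2$ elsewhere. Here

$$\tau:=\frac{\Delta}{n(s+1)(2n/\gamma+\varepsilon)} .$$

A vector $z$ supported on the main nodes *realizes* a set $A$ of main edges if $z_i-z_{\bar k}-\theta_{ik}$ is positive on $A$ and negative on the other main edges.

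Let $v$ be the indicator vector of the main rows.

**Lemma 4.1.**

1. *Every $E\in\mathcal E(\mu^\circ,\Delta)$ equals $E_0\cup A$ for a realizable $A$. Conversely, $E_0\cup A\in\mathcal E(\mu^\circ,\Delta)$ if $A$ is realized by some $z$ with $\|z\|_\infty\le s+1$.*
2. *For every set $A$ of main edges, $y=L_{E_0\cup A}^{-1}v$ satisfies $y_i>y_{\bar k}$ for all $0\le i,k\le m$.*

*Proof.* If $\|\xi-\mu^\circ\|\le\Delta$, then $\|\mathcal F(\xi)-\alpha^\circ\|\le\frac12$. Hence no entry of $\alpha_1\oplus\alpha_2-c$ outside the main edges changes its sign, and $E=E_0\cup A$. For $\alpha\in C_E$, the main entries of $\tau^{-1}\Sigma(\alpha-\alpha^\circ)$ realize $A$. Conversely, the choice of $\tau$ ensures that $\alpha:=\alpha^\circ+\tau\Sigma z$ lies in $C_{E_0\cup A}$ and that $\|\mathcal F^{-1}(\alpha)-\mu^\circ\|\le\Delta$.

For the second claim, let $D:=\max_{i,k}|y_i-y_{\bar k}|$. All main rows have the same source value and the same $8M$ auxiliary neighbors. Subtracting two of their node equations gives

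$$(8M+\delta)\,|y_i-y_{i'}|\le2MD .$$

The same estimate holds for two main columns. Hence any two of the numbers $y_i-y_{\bar k}$ differ by at most $D/2$. One of them has absolute value $D$, and one of them is positive by Lemma 2.4. So all are positive. ∎

Write $\delta=\delta_1/\delta_2$ with positive integers, and put $H:=(\delta_1+n\delta_2)^{2n}$. By Hadamard's inequality, the entries of $L_E^{-1}$ and $\delta L_E^{-1}$ have the common denominator $\det(\delta_2L_E)\le H$. We choose

$$
d:=v-M1_*,\qquad
W_e:=\begin{cases}1-MH,&\text{if }e\text{ is forbidden},\\ b_e^\top v,&\text{otherwise.}\end{cases}
$$

Then $\mathbb 1^\top d=0$. For $E=E_0\cup A$, we have $G_E1_*=0$. With $y=L_E^{-1}v$, the identity $\sum_{e\in E}b_eb_e^\top=L_E-\delta I$ and (2.2) give

$$
\langle p_E,d\rangle=M-\delta\,v^\top L_E^{-1}v-MH\sum_{e\in A\text{ forbidden}}b_e^\top y .\tag{4.3}
$$

Note that $0<\delta\,v^\top L_E^{-1}v\le M$.

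For a linear order $\prec$ on $[m]$, define

$$E_\prec:=E_0\cup\{(0,\bar0)\}\cup\{(i,\bar k):k\prec i\}.$$

These networks differ only by a relabeling that preserves $v$. Thus (4.3) takes the same value $\kappa\ge0$ on all of them. The data $c,\mu^\circ,W,d,\kappa$ can be computed from $(w,s)$ in polynomial time.

**Proposition 4.2.** *Every $E\in\mathcal E(\mu^\circ,\Delta)$ satisfies $\langle p_E,d\rangle\le\kappa$. The members of $\mathcal E(\mu^\circ,\Delta)$ attaining equality are exactly the sets $E_\prec$ with $\prec$ admissible. All others satisfy $\langle p_E,d\rangle\le\kappa-H^{-2}$.*

*Proof.* Let $E=E_0\cup A$, with $A$ realized by $z$. If $A$ contains a forbidden edge $e$, then $b_e^\top y\ge1/H$ by Lemma 4.1, and (4.3) is negative.

Suppose that $A$ contains no forbidden edge. For $(i,\bar k)\in A$ with $i,k\ge1$, we then have

$$z_{\bar i}>z_i>z_{\bar k}+w_{ik}.\tag{4.4}$$

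Order $[m]$ by increasing $z_{\bar i}$, breaking ties arbitrarily. Then $E\subset E_\prec$. With $y':=L_{E_\prec}^{-1}v$, the usual proof of Rayleigh's monotonicity law gives

$$
v^\top L_E^{-1}v\ \ge\ 2v^\top y'-y'^\top L_Ey'\ =\ v^\top L_{E_\prec}^{-1}v+\sum_{e\in E_\prec\setminus E}(b_e^\top y')^2 .
$$

Every term of the sum is positive by Lemma 4.1. Hence $\langle p_E,d\rangle\le\kappa$, with equality only for $E=E_\prec$.

In the case of equality, let $l$ be the last element of the order. Put $x_l:=z_l-z_0$ and $x_i:=z_{\bar i}-z_0$ for $i\ne l$. Then (4.4) gives (4.1). Since $(0,\bar i)\notin A$, we have $x_i>0$ for $i\neq l$. Since $(l,\bar0)\notin A$ and $(0,\bar0)\in A$, we have $x_l<z_{\bar0}-z_0<s$. As $x_l$ is the largest coordinate, $x\in(0,s)^m$, and the order is admissible.

Conversely, let $x\in(0,s)^m$ satisfy (4.1). For small $\eta>0$, the vector

$$z_{\bar i}=x_i,\qquad z_i=x_i-\eta\quad(i\ge1),\qquad z_0=0,\qquad z_{\bar0}=s-\eta$$

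realizes $E_\prec\setminus E_0$. Thus $E_\prec\in\mathcal E(\mu^\circ,\Delta)$ by Lemma 4.1.

The last claim holds because all values of (4.3) are fractions with denominators at most $H$. ∎

### 4.2 Lower Bounds for the Model Function

For symmetric $w$, the existence of an admissible order is the *channel assignment problem*: by (4.2), it asks for $x\in\{0,\dots,s-1\}^m$ with $|x_i-x_k|\ge w_{ik}$ for all $i\neq k$. It contains graph coloring and is therefore NP-hard. ETH asserts that 3-SAT cannot be solved in time subexponential in the number of variables. Under ETH, channel assignment has no algorithm with running time $2^{o(m\log m)}$ times a polynomial in the input length [14, Corollary 12 of the arXiv version].

We also use the theorem of Yudin and Nemirovskii, see [7, Section 4.3]. Suppose that a convex body is given by a membership oracle, an inscribed ball, and a circumscribed ball. Then the maximum of a rational linear function over it can be approximated in oracle time polynomial in the encoding length of these data and of the accuracy.

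**Theorem 4.3.** *Fix rational $\gamma,\varepsilon,\Delta>0$. Let the input consist of a rational $n\times n$ cost matrix, positive rational marginals of equal mass, and a rational linear objective $\mathcal J(\pi,\mu_1)=\langle W,\pi\rangle_F+\langle g,\mu_1\rangle$.*

1. *Given also rational $d\perp\mathbb 1$ and $\kappa$, deciding whether $\phi(d)\ge\kappa$ is NP-hard.*
2. *Deciding whether $\psi=0$ is NP-hard under polynomial-time Turing reductions.*

*Under ETH, neither problem can be solved in time $n^{o(n)}$ times a polynomial in the input length.*

*Proof.* Apply the construction to an instance of channel assignment and take $g=0$. By Proposition 4.2, $\phi(d)\ge\kappa$ holds if and only if the instance is solvable. Since $n=9m+10$, both statements about the first problem follow.

For the second problem, let $\Pi$ be the orthogonal projection onto $\mathbb 1^\perp$. Since $\mu_1^\circ>0$, we have $\psi=0$ if and only if $\phi\ge0$ on $\mathbb 1^\perp$. By separation, this is equivalent to $-\Pi g\in\Pi Q$. Varying $g$ therefore turns the test into a membership oracle for $\Pi Q$, without changing $n$.

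To obtain an inscribed ball, we determine the affine hull of $Q$. By (2.2), $p_E$ is the row part of $\tilde p_E:=L_E^{-1}\sum_{e\in E}W_eb_e$. For $E=E_0\cup A$, this gives

$$\tilde p_E-\tilde p_{E_0}=\sum_{e\in A}(W_e-b_e^\top\tilde p_E)\,L_{E_0}^{-1}b_e .\tag{4.5}$$

The main columns are interchangeable in $E_0$, so the row part $u_i$ of $L_{E_0}^{-1}b_{(i,\bar k)}$ is independent of $k$. Hence

$$Q\subset p_{E_0}+\operatorname{span}\{u_0,\dots,u_m\}.$$

The set $A=\emptyset$ is realized by taking $z=-s-1$ on the main rows and $z=0$ on the main columns. The set $A=\{e\}$ with $e=(i,\bar0)$ is realized by $z_i=1$, $z_{\bar0}=0$, $z=2$ on the other main columns, and $z=-s-1$ on the other main rows. By Lemma 4.1, these sets yield $m+2$ points of $Q$.

For $A=\{e\}$, the coefficient in (4.5) is nonzero. Otherwise $\tilde p_E=\tilde p_{E_0}$, and so $W_e=b_e^\top\tilde p_{E_0}$. However, $\tilde p_{E_0}=v-\delta L_{E_0}^{-1}v$ vanishes on the main columns and equals $1-\delta v^\top L_{E_0}^{-1}v/M\in[0,1)$ on the main rows, whereas $W_e\in\{1,1-MH\}$. Thus the $m+2$ points span the affine hull of $Q$.

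Choose an affine basis among their images under $\Pi$. In the corresponding coordinates, $\Pi Q$ is full-dimensional and contains the standard simplex. Its vertices have polynomially bounded encoding length, which provides a circumscribed ball. With polynomially many tests for $\psi=0$, we can therefore approximate $\max_{p\in\Pi Q}\langle p,d\rangle=\max_{p\in Q}\langle p,d\rangle$ to within $H^{-2}/3$. By Proposition 4.2, this decides the instance. ∎

The same construction gives an unconditional bound for the projected polytope $Q\subset\mathbb R^n$.

**Corollary 4.4.** *Fix rational $\gamma,\varepsilon,\Delta>0$. For every graph with $\nu$ vertices, there is an instance with $n=18\nu+10$ and a linear objective such that the stable set polytope of the graph is an affine image of a face of $Q$. In particular, there are instances with $\operatorname{xc}(Q)\ge2^{\Omega(n/\log n)}$.*

*Proof.* Let $m=s=2\nu$, and divide $[m]$ into pairs $\{a_t,a_t'\}$, $t\in[\nu]$. Put $w_{ik}=s$ if $i$ belongs to an earlier pair than $k$. For each edge $\{t,u\}$ of the graph with $t<u$, put $w_{a_u',a_t}=2(u-t)$. All remaining $w_{ik}$ equal $1$.

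Since all $w_{ik}\ge1$ and $s=m$, the numbers $x_i+1$ in (4.2) must be the ranks in the order. The entries $w_{ik}=s$ force pair $t$ to occupy the ranks $2t-1$ and $2t$. The constraint of the edge $\{t,u\}$ then fails exactly if $a_t'\prec a_t$ and $a_u'\prec a_u$. So the admissible orders correspond to the stable sets, via $\{t:a_t'\prec a_t\}$.

By Proposition 4.2, the points $p_{E_\prec}$ with $\prec$ admissible span a face of $Q$. Each of them is the row part of $v-\delta y$, where $y=L_{E_\prec}^{-1}v$. For $i\in[m]$, the value $y_i$ depends only on the rank of $i$.

If $i'$ immediately follows $i$, then $i'$ has the neighbors of $i$ and the additional neighbor $\bar i$. Were $y_i=y_{i'}$, their node equations would give $y_{i'}=y_{\bar i}$, contrary to Lemma 4.1. Hence the entries of $p_{E_\prec}$ at $a_t$ and $a_t'$ differ by $\pm\lambda_t$ for a constant $\lambda_t\neq0$, and the sign records whether $t$ lies in the stable set. This yields the affine mapping.

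Finally, there are graphs with $\nu$ vertices whose stable set polytopes have extension complexity $2^{\Omega(\nu/\log\nu)}$, see [6]. ∎

**Remark 4.5.**

- Proposition 2.2 shows that the ETH bound in Theorem 4.3 is sharp up to the constant in the exponent.
- Only the gradient of $\mathcal J$ enters $\phi$. The results therefore also hold for the tracking objective $\frac12\|\pi-\pi_{\mathrm d}\|_F^2+\frac\lambda2\|\mu_1-\mu_1^{\mathrm d}\|^2$ of [8] with rational $\lambda>0$, provided that the observations may have either sign. One takes $\pi_{\mathrm d}=\mathcal S(\mu^\circ)-W$ and $\mu_1^{\mathrm d}=\mu_1^\circ-g/\lambda$.
- The bounds concern the model function of [8]. They do not exclude cheaper methods based on other models.

## 5 Projected Subgradients

In [8], the vectors $p_E+g$ with $E\in\mathcal E(\mu,0)$ are used as subgradients of the reduced target function $f$, and their justification is left open. Formal chain rules are known to produce spurious critical points in general, see [2]. The following example shows that this occurs here already for $n=2$.

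**Proposition 5.1.** *For all $\gamma,\varepsilon>0$, there are a $2\times2$ cost matrix and a linear objective such that $f$ is linear and nonconstant on $\mathfrak S$, while $p_E+g=0$ for some $E\in\mathcal E(\mu^\circ,0)$. In particular, $\psi=0$ at $\mu^\circ$ for every $\Delta\geq0$, although $\mu_1^\circ$ is not Clarke stationary for* (RBH).

*Proof.* Take

$$c=\begin{pmatrix}0&0\\1&1\end{pmatrix},\qquad\mathcal J(\pi,\mu_1)=\pi_{21}-\pi_{22}+\langle g,\mu_1\rangle .$$

The columns of $c$ agree, and so do the entries of $\mu_2^\circ$. By uniqueness in (D), the matrix $\mathcal S(\mu_1,\mu_2^\circ)$ has equal columns for every $\mu_1$. Hence $f(\mu_1)=\langle g,\mu_1\rangle$.

The set $A=\{(2,1)\}$ has an outer structure, as $v_1=0$ and $v_2=(1,-1)$ show. Let $E=\Omega_+\cup A$ and $d=(-1,1)$. Then $\langle p_E,d\rangle$ is the current on the edge $(2,1)$ generated by the source $(d,0)$. By Lemma 2.4, row $2$ is the only maximizer of the potential, so this current is positive.

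Choose $g:=-p_E$. Then $\phi\ge0$, and so $\psi=0$. On the other hand, $d$ is a feasible direction at $\mu_1^\circ>0$, and $\langle g,d\rangle<0$. ∎

If this subgradient is selected, the method of [8] stops at a nonstationary point. The example also shows that $\phi$ lacks the stationarity indicator property of [3, Assumption 2.4].

The two extreme outer structures, however, are always valid. The proof approaches the point monotonically, as Rauls and Ulbrich [13] do for the obstacle problem.

**Proposition 5.2.** *Let $c$ and $\mu$ be arbitrary, and let $\mathcal J$ be continuously differentiable. If $E=\Omega_+$ or $E=\Omega_+\cup\Omega_0$, then $p_E+g\in\partial_Bf(\mu_1)$, where $f$ is regarded as a function on $\mathbb R^n$.*

*Proof.* Let $d_j$ be the degree of the column $j$ in $E$. Put $z_i:=1$ on the rows and $z_j:=d_j/(d_j+\delta)$ on the columns. Then $L_Ez$ vanishes on the columns, and $z_i-z_j>0$ for all $(i,j)\in\Omega$.

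Consequently, $\mathcal F(\mu)+t\Sigma z$ lies in $C_E$ for small $t>0$ if $E=\Omega_+\cup\Omega_0$, and for $t<0$ close to zero if $E=\Omega_+$. The corresponding marginals $\mu+\frac t\gamma\Sigma L_Ez$ have second component $\mu_2$, and $\mathcal S$ has derivative $G_E$ there. So $f$ is differentiable at their first components, and its gradients converge to $p_E+g$ as $t\to0$. ∎
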